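\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trans}{^{\rm T}}
\newcommand{\er}{\operatorname{er}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dTV}{d_{\rm TV}}
\newcommand{\Nor}{\mathrm{N}}

\begin{document}

\title{How Many Taxa Does the Zero-Sum Constraint Add? The Null Model Size of Functional Log-Contrast Regression under Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Log-contrast regression links microbiome trajectories to an outcome through a group lasso whose coefficient curves sum to zero. A taxon therefore cannot be selected alone, and we ask how many additional taxa the constraint brings in. We study logistic-normal designs in which the taxon-specific fluctuations are independent with a common covariance, and the outcome is unrelated to them. Let $\sigma_1\geq\sigma_2\geq\cdots$ be the eigenvalues of this covariance after basis expansion. As the number of taxa grows, the model size is asymptotically distributed as that of an unconstrained group lasso plus a sum of independent Bernoulli variables with means $\sigma_l/\sigma_1$. The mean of this surplus is the effective rank of the covariance. The approximation holds in total variation, uniformly in the sample size and the basis dimension and without a spectral gap. It requires a bounded effective rank and a point of the solution path that is away from interpolation and has bounded limiting model size. For Brownian fluctuations and a growing orthonormal basis, the first nonzero model is a single log-ratio with limiting probability $\pi/4$. For every number of taxa and every covariance, we also bound the expected size of the first model by twelve times the effective rank. A special case of our results gives the limit law of the number of points on the smallest ball enclosing an anisotropic Gaussian sample.
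\end{abstract}

\section{Introduction}

Longitudinal microbiome studies record the relative abundances of many taxa over time, and their main product is often a short list of taxa associated with a health outcome. Since only ratios of abundances are meaningful, such data are commonly analyzed with log-contrast models \citep{Aitchison1984}, in which the regression coefficients sum to zero. \citet{Lin2014} combined this constraint with the lasso. To relate gut microbiome trajectories of preterm infants to a neurobehavioral score, \citet{Sun2020} gave each taxon a coefficient curve, expanded the curves in $k$ basis functions, and selected taxa by a constrained group lasso (CGL).

Under the constraint, the curve of a selected taxon has to be cancelled at every time point by the curves of other selected taxa. How many taxa does this add to the list? A count of parameters suggests one, because the constraint removes one block of $k$ coefficients. Indeed, for $k=1$ the path starts with two taxa, those having the largest and the smallest score \citep{Jeon2018}. A count of equations suggests $k$, because the direction of each selected block is dictated by its score, and it takes $k+1$ generic directions in $\R^k$ to reach a balance. If the second count were right, a flexible basis would rule out sparse models.

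The question has a geometric side. We shall see that the first nonzero model consists of the taxa whose score vectors touch the smallest ball enclosing all the scores. This ball was studied for planar standard normal samples by \citet{Daniels1952}, and recently for spherically symmetric samples in fixed dimension by \citet{HenzeKlatt2026}, who list the removal of spherical symmetry among their open problems. \citet{Henze2026} proved that for spherically symmetric laws in the Gumbel domain the ball asymptotically touches $k+1$ points, in agreement with the second count. Scores of functional data, however, are far from spherical. The diameter of elliptical samples was treated by \citet{Demichel2015}, but we know of no corresponding result for the contact points. On the statistical side, \citet{Lockhart2014} described the first knots of the ordinary lasso under the null, and \citet{Sun2020} gave error bounds for CGL and selection consistency after thresholding. Neither gives the distribution of the CGL model size.

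We determine this distribution in the limit of many taxa, for the logistic-normal designs described in Section~\ref{sec:setup} and in the absence of a detectable signal. It lies between the two counts: the $l$th principal component of the fluctuations contributes one taxon with probability $\sigma_l/\sigma_1$, independently over $l$. Section~\ref{sec:ball} relates the estimator to enclosing balls. Section~\ref{sec:th} states the limit law, which goes beyond the first model and holds uniformly in the sample size and the basis dimension as long as its mean is bounded and the fit stays away from interpolation. That section also gives a finite-sample bound. Section~\ref{sec:app} works out some consequences, and Section~\ref{sec:dis} discusses the limitations.

\section{Problem Setup}\label{sec:setup}

Let $z_{ij}(t)$ be the log relative abundance of taxon $j\in\{1,\ldots,p\}$ in subject $i$ at time $t$. We consider designs of the form
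\[
z_{ij}(t)=a_i(t)+m_j(t)+\varepsilon_{ij}(t).
\]
Here $m_j$ is a fixed profile, the $\varepsilon_{ij}$ are independent copies of a centered Gaussian process, and $a_i$ is arbitrary. The term $a_i$ absorbs the normalization to unit sum and any factor shared by the taxa. The simulation design of \citet{Sun2020}, which has compound symmetry between taxa, is of this type.

Let $\Phi(t)\in\R^k$ be the vector of basis functions. Let $G_j$ be the matrix with rows $\int\varepsilon_{ij}(t)\Phi(t)\trans dt$, and let $\Sigma$ be the covariance matrix of a row. A quadrature rule common to all subjects may replace the integral. The $a_i$ cancel under the zero-sum constraint. Projecting out the intercept, together with any control variables independent of the $\varepsilon_{ij}$, removes the $m_j$ and leaves a design of the same kind with fewer rows. We write $n$ for the number of remaining rows and $y\in\R^n$ for the projected response.

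We index the CGL path by a bound $A>0$ on the penalty:
\begin{equation}\label{eq:cgl}
\min_{\beta_1,\ldots,\beta_p\in\R^k}\ \frac1{2n}\Big\|y-\sum_{j=1}^pG_j\beta_j\Big\|^2,
\qquad\text{s.t. }\sum_{j=1}^p\beta_j=0,\quad \sum_{j=1}^p\|\beta_j\|\leq A.
\end{equation}
Every nonzero solution of the version with penalty $\lambda\sum_j\|\beta_j\|$ solves \eqref{eq:cgl} for some $A$. Let $N$ be the number of nonzero blocks of a solution. As a benchmark, let $N^{\rm GL}$ be the same count when the zero-sum constraint is deleted from \eqref{eq:cgl}. This is the group lasso \citep{Yuan2006} that one could fit if the $a_i$ were known.

Let $\sigma_1\geq\cdots\geq\sigma_k$ be the eigenvalues of $\Sigma$. Define the eigenvalue ratios, the effective rank and a standardized position $q$ on the path by
\[
\rho_l=\frac{\sigma_l}{\sigma_1},\qquad
\er(\Sigma)=\sum_{l=1}^k\rho_l,\qquad
A=\frac{q\,\|y\|}{\sqrt{2\sigma_1\log p}}.
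\]

\begin{assumption}[Gaussian Design]\label{as:1}
We have $p\geq2$, and the rows of $G_1,\ldots,G_p$ are independent $\Nor(0,\Sigma)$ vectors with $\Sigma$ positive definite.
\end{assumption}

\begin{assumption}[Global Null]\label{as:2}
The response $y$ is almost surely nonzero and is independent of $(G_1,\ldots,G_p)$.
\end{assumption}

\section{Selection as an Enclosing Ball Problem}\label{sec:ball}

Points $s_1,\ldots,s_p\in\R^k$ have a unique smallest enclosing ball, whose center $c$ and radius $R$ depend continuously on the points. The points on its boundary are called \textit{contact points}. It is classical that an enclosing ball is the smallest one if and only if $c=\sum_jw_js_j$ for a probability vector $w$ supported on its contact points. We call such a $w$ a vector of \textit{balancing weights}.

\begin{proposition}[Selected Taxa Are Contact Points]\label{prop:ball}
(i) Let $\beta$ be feasible for \eqref{eq:cgl}, with residual $r=y-\sum_jG_j\beta_j$. Suppose the smallest ball enclosing the scores $s_j=G_j\trans r$ has center $c$ and radius $R>0$. Then $\beta$ is a solution if and only if
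\[
\beta_j=Aw_j(s_j-c)/R,\qquad j=1,\ldots,p,
\]
for some balancing weights $w$. In that case $\beta$ also solves the penalized problem with $\lambda=R/n$.

(ii) Under Assumptions \ref{as:1}--\ref{as:2}, almost surely, for all sufficiently small $A$ the selected taxa are exactly those giving the contact points of $G_1\trans y,\ldots,G_p\trans y$.
\end{proposition}

We call the set in (ii) the \textit{first model} and denote its size by $N_0$. Thus $N_0$ is distributed as the number of contact points of $p$ independent $\Nor(0,\Sigma)$ vectors. Further along the path the scores depend on the fit and are no longer independent.

\section{Theoretical Results}\label{sec:th}

We let $p\to\infty$ and allow $n$, $k$, $\Sigma$ and $q$ to depend on $p$ in any way that respects the following condition. Proofs are collected in the Supplemental Materials.

\begin{assumption}[Bounded Complexity]\label{as:3}
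For fixed constants $K<\infty$ and $q_0<1$, we have $\er(\Sigma)\leq K$, $nq\leq K$ and $0<q\leq q_0$.
\end{assumption}

Let $Y_0\sim\text{Binomial}(n-1,q)$, and let $Y_\Sigma$ be a sum of $k$ Bernoulli variables with means $\rho_1,\ldots,\rho_k$, all these variables being independent. Write $\dTV$ for the total variation distance between the laws of two random variables.

\begin{theorem}[Model Size]\label{th:main}
Suppose Assumptions \ref{as:1}--\ref{as:3} hold. As $p\to\infty$, both estimators are unique with probability tending to one, and
\[
\dTV\big(N,\ 1+Y_0+Y_\Sigma\big)\to0,\qquad
\dTV\big(N^{\rm GL},\ 1+Y_0\big)\to0,
\]
uniformly in $(n,k,\Sigma,q)$. In particular, for $0\leq s\leq1$,
\[
\E s^{N}=s\,(1-q+qs)^{n-1}\det\Big(I_k-(1-s)\frac{\Sigma}{\sigma_1}\Big)+o(1).
\]
\end{theorem}

In distribution, then, the constraint adds $Y_\Sigma$ taxa, and $\E Y_\Sigma=\er(\Sigma)$. The law of this surplus depends neither on the sample size nor on the position on the path. Since $\rho_1=1$, one additional taxon is always needed, and this is the one predicted by counting parameters.

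The proof also gives $n\lambda=\{1-q+o_{\PP}(1)\}\|y\|\sqrt{2\sigma_1\log p}$. For fixed $n$, the theorem therefore reaches every stage of the path short of interpolation. For $n\to\infty$ it covers the initial stage, where $Y_0$ is approximately Poisson with mean $nq$.

\begin{corollary}[First Model]\label{cor:first}
Suppose Assumptions \ref{as:1}--\ref{as:2} hold and $\er(\Sigma)\leq K$. Then $\dTV(N_0,1+Y_\Sigma)\to0$ as $p\to\infty$, uniformly in $(n,k,\Sigma)$. In particular, the probability that the first model is a single log-ratio is
\[
\PP(N_0=2)=\prod_{l\geq2}(1-\rho_l)+o(1).
\]
\end{corollary}

For $\Sigma=I_k$ this recovers the Gaussian case of the support count in \citet[Proposition 3.5]{Henze2026}. For any fixed $\Sigma$ that is not a multiple of the identity, the limit is nondegenerate. The next result shows that the effective rank controls the first model without any asymptotics, where the deterministic bound is only $k+1$.

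\begin{theorem}[Finite-Sample Bound]\label{th:finite}
Under Assumptions \ref{as:1}--\ref{as:2}, for all $n$, $p$, $k$ and $\Sigma$,
\[
\E N_0\leq12\,\er(\Sigma).
\]
\end{theorem}

The argument for Theorem \ref{th:main} also yields a pivot. With $r$, $c$ and $R$ as in Proposition \ref{prop:ball}, define
\[
\widehat\Lambda=p\,\PP_x\big\{\big\|\,\|r\|x-c\,\big\|\geq R\big\},\qquad x\sim\Nor(0,\Sigma),
\]
where the probability is over $x$ only. Among $p$ new null taxa, this is the expected number whose scores would fall outside the fitted ball. Let $F_m$ be the distribution function of the $\text{Gamma}(m,1)$ law.

\begin{corollary}[A Pivot Given the Model Size]\label{cor:pivot}
Under Assumptions \ref{as:1}--\ref{as:3}, for every $m\geq1$ and $a\in(0,1)$,
\[
\PP\{N=m,\ F_m(\widehat\Lambda)\leq a\}-a\,\PP(N=m)\to0.
\]
\end{corollary}

When $\Sigma$ is known, $F_N(\widehat\Lambda)$ is thus an asymptotic $p$-value for the global null that is asymptotically independent of the model size. Gamma laws of this kind are familiar for Poisson processes \citep{Moller1996}. Lastly, the law of $N$ is unaffected by weak signals.

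\begin{corollary}[Weak Signals]\label{cor:weak}
Suppose Assumptions \ref{as:1} and \ref{as:3} hold and $y=\sum_{j\in\mathcal S}G_j\beta_j^*+e$, where $|\mathcal S|\leq K$ and $e\sim\Nor(0,\sigma_e^2I_n)$ is independent of the design. Let $\tau^2=\operatorname{var}(y_1)>0$, and assume that for a fixed $c_0<2$,
\[
n\max_{j\in\mathcal S}\|\Sigma\beta_j^*\|^2\leq c_0\,\sigma_1\tau^2\log p.
\]
Then $\dTV(N,1+Y_0+Y_\Sigma)\to0$, and with probability tending to one no taxon in $\mathcal S$ is selected.
\end{corollary}

\section{Implications for Microbiome Trajectories}\label{sec:app}

Throughout this section, Assumptions \ref{as:1}--\ref{as:2} are in force.

\medskip\noindent(I) Refining the basis. If the basis is orthonormal, the penalty is the $L^2$ norm of each curve and $\Sigma$ is a compression of the covariance operator of $\varepsilon_{ij}$. As the basis is completed, the spectrum of $\Sigma$ converges in $\ell_1$ to that of the operator. The effective rank therefore stays bounded, and by Theorem \ref{th:finite} so does $\E N_0$. For Brownian motion on $[0,1]$, the limiting ratios are $\rho_l=(2l-1)^{-2}$. As $p,k\to\infty$ at any relative rate, Corollary \ref{cor:first} gives
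\[
\E s^{N_0}\to s\cos\Big(\frac\pi2\sqrt{1-s}\Big),\qquad \PP(N_0=2)\to\frac\pi4,
\]
and the limit law has mean $1+\pi^2/8$. For the Brownian bridge, $\rho_l=l^{-2}$. The first model is then a single log-ratio with limiting probability $1/2$, and the limit law has mean $1+\pi^2/6$.

\medskip\noindent(II) Standardizing the groups. It is often recommended to whiten each group before fitting a group lasso \citep{Simon2012}. The population version uses the penalty $\sum_j\|\Sigma^{1/2}\beta_j\|$, which amounts to replacing $\Sigma$ by $I_k$. For fixed $k$, this leaves the limit law of $N^{\rm GL}$ unchanged but raises the surplus to its maximum, $k$. With five basis functions, the first model then has six taxa with probability tending to one.

\medskip\noindent(III) Thresholding. In their simulations, \citet{Sun2020} keep a taxon when its curve carries at least a fraction $1/p$ of the sum of the $L^2$ norms. For an orthonormal basis these fractions are the balancing weights. Under Assumption \ref{as:3}, our proof shows that they all exceed $1/p$ with probability tending to one; see \eqref{eq:good}. Asymptotically, this rule removes none of the surplus.

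\section{Discussion}\label{sec:dis}

We have shown that, for a null outcome and independent Gaussian fluctuations with a common covariance, the number of taxa added by the zero-sum constraint is governed by the spectrum of that covariance. Several limitations should be kept in mind. Theorem \ref{th:main} comes with no rate. As usual for Gaussian extremes, we expect convergence to be logarithmic in $p$, so for a few dozen taxa its formulas are only a qualitative guide. We have not treated signals strong enough to be selected, and so draw no conclusion about the markers reported in the preterm infant study. It would be useful to allow taxon-specific covariances, subject-specific sampling times and a diverging effective rank, and to find the best constant in Theorem \ref{th:finite}.

\clearpage
\appendix
\section*{Supplemental Materials}

Under Assumptions \ref{as:1}--\ref{as:2}, we condition on $y$, rotate and rescale. We may thus take $y=(1,0,\ldots,0)\trans$ and $\Sigma=\text{diag}(\rho_1,\ldots,\rho_k)$. Write $x_j\trans$ for the first row of $G_j$ and $H_j$ for the remaining $n-1$ rows. For matrices, $\|\cdot\|$ is the operator norm. All solutions of \eqref{eq:cgl} share the same residual, since the loss is strictly convex in the fit.

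\section{Proofs of the Finite-Sample Results}

\begin{proof}[Proof of Proposition \ref{prop:ball}]
(i) By convexity, $\beta$ is a solution if and only if it maximizes $\beta'\mapsto\sum_js_j\trans\beta_j'$ over the feasible set. For feasible $\beta'$,
\[
\sum_js_j\trans\beta'_j=\sum_j(s_j-c)\trans\beta'_j\leq AR.
\]
Equality holds exactly when $\beta_j'=Aw_j(s_j-c)/R$ for a probability vector $w$ on the contact points. Such a $\beta'$ sums to zero exactly when $w$ is balancing, so the bound is attained. Finally, $(s_j-c)/R$ is a subgradient of $\|\cdot\|$ at $\beta_j$ for every $j$, which is the optimality condition of the penalized problem with $n\lambda=R$.

(ii) Let $J$ index a minimal set of contact points of $x_1,\ldots,x_p$ whose convex hull contains the center. These points are affinely independent, their balancing weights are unique and positive, and they have the same smallest ball as the whole sample. For each fixed nonempty index set, almost surely no other sample point lies on the boundary of its smallest ball. Hence $J$ indexes all the contact points.

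As $A\to0$, we have $s_j\to x_j$. By continuity, the scores outside $J$ stay in the interior of the ball, and every limit point of the balancing weights is balancing for $x_1,\ldots,x_p$. The weights on $J$ are therefore eventually positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:finite}]
Let $T=\tr\Sigma=\er(\Sigma)$. Let $c$, $R$ and $w$ be the center, radius and balancing weights of $x_1,\ldots,x_p$. Let $c_j$ and $R_j$ be the center and radius after deleting $x_j$. Put
\[
\Delta_j=c-c_j,\qquad \eta_j=\tfrac12(\|x_j-c_j\|^2-R_j^2)_+,\qquad S=\sum_j\E\eta_j,\qquad V_p=\E\|c\|^2.
\]
If $x_j$ is a contact point and $\eta_j=0$, then $x_j$ lies on the boundary of the reduced ball, an event of probability zero. So $\E N_0\leq\sum_j\PP(\eta_j>0)$, as in the sampling lemma of \citet{Gartner2001}. We show that this sum is at most $2S$ and that $S\leq6T$.

Condition on everything except the first coordinate of $x_j$. Then $2\eta_j=(Z^2-s)_+$ with $Z\sim\Nor(a,1)$, for some $a,s\in\R$. If $s\leq0$, its mean is at least one. If $s>0$, let $f$ be soft thresholding at $\sqrt s$. Since $f$ is odd and nondecreasing, $a\,\E f(Z)\geq0$. Gaussian integration by parts gives
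\[
\PP(Z^2>s)=\E\{(Z-a)f(Z)\}\leq\E\{Zf(Z)\}\leq\E(Z^2-s)_+.
\]
Thus $\PP(\eta_j>0)\leq2\E\eta_j$.

For every $z\in\R^k$ we have $\sum_iw_i\|x_i-z\|^2=R^2+\|c-z\|^2$. Use this with $z=c_j$, and its analogue for the reduced sample with $z=c$, to get
\[
R^2+\|\Delta_j\|^2\leq R_j^2+2w_j\eta_j,\qquad R_j^2+\|\Delta_j\|^2\leq R^2.
\]
Also $w_j\leq1/2$, because $w_j(x_j-c)=-\sum_{i\neq j}w_i(x_i-c)$. If $\eta_j>0$, then $x_j$ is a contact point and
\[
2\eta_j=R^2-R_j^2+\|\Delta_j\|^2+2\Delta_j\trans(x_j-c).
\]
If $\eta_j=0$, then $\Delta_j=0$. In both cases,
\begin{equation}\label{eq:loo}
\|\Delta_j\|^2\leq w_j\eta_j\leq\eta_j/2,\qquad \Delta_j\trans(x_j-c)\geq(1-w_j)\eta_j\geq\eta_j/2.
\end{equation}

The vector $c-\bar x$ is translation invariant, hence independent of the sample mean $\bar x$. So $\E\,c\trans\sum_jx_j=p\,\E\|\bar x\|^2=T$. As $\E\,c_j\trans x_j=0$, it follows from \eqref{eq:loo} that
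\begin{equation}\label{eq:stein}
T=\sum_j\E\,\Delta_j\trans x_j\geq\frac S2+\sum_j\E\,\Delta_j\trans c.
\end{equation}
By symmetry $\E c=0$. Since $c_j$ does not depend on $x_j$, the Efron--Stein inequality \citep[Theorem 3.1]{BLM2013} and \eqref{eq:loo} give $V_p\leq\sum_j\E\|\Delta_j\|^2\leq S/2$. Substituting $2\Delta_j\trans c=\|c\|^2-\|c_j\|^2+\|\Delta_j\|^2$ in \eqref{eq:stein}, we obtain
\[
T\geq\tfrac32V_p+\tfrac p2(V_p-V_{p-1}).
\]
Since $V_2=T/2$, induction yields $V_p\leq2T/3$ for all $p\geq2$. By \eqref{eq:loo} and the Cauchy--Schwarz inequality, $\sum_j\|\Delta_j\|\leq(\sum_j\eta_j)^{1/2}$. Hence \eqref{eq:stein} also gives $T\geq S/2-(2TS/3)^{1/2}$, which implies $S\leq6T$.
\end{proof}

\section{Proofs of the Limit Laws}

We bound from below the probability that a given set of $m$ taxa is selected, and then show that the resulting limits sum to one. \citet[Remark 2.8]{Henze2026} uses the same total mass argument for planar standard normal samples.

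\subsection{Reductions}

It suffices to show that every sequence of admissible parameters with $p\to\infty$ has a subsequence along which the conclusions hold. Let $x\sim\Nor(0,\Sigma)$, and define $b$ by $\PP(\|x\|\geq b)=1/p$. The first coordinate of $x$ is standard normal, and $\E e^{a\|x\|^2/2}$ is bounded for each fixed $a<1$ because $\tr\Sigma\leq K$. Hence $b^2\sim2\log p$ and $Ab/q\to1$. This is the only property of $A$ that we use.

Set $\rho_l=0$ for $l>k$, and pass to a subsequence along which every $\rho_l$ converges. Let $d$ be the number of limits equal to one, so that $1\leq d\leq K$. Define
\[
\theta=1-b^{-2},\qquad \gamma_l=\frac{\rho_l}{1-\theta\rho_l},\qquad \gamma_*=\frac q{1-q},
\]
and let $D=\text{diag}(\gamma_l^{1/2})_{l\leq d}$ and $\Gamma=\text{diag}(\gamma_l)_{d<l\leq k}$. Then $\|D^{-1}\|\to0$ and $\tr\Gamma=O(1)$. For $l\leq d$ we may assume that $\alpha_l=\gamma_l/b^2\in(0,1]$ has a limit $\bar\alpha_l$. Note that $\alpha_1=1$.

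Arrange the $\gamma_l$ with $l>d$, together with $n-1$ copies of $\gamma_*$, in a decreasing sequence $\chi_{p,1}\geq\chi_{p,2}\geq\cdots$. Its sum is bounded, so $\chi_{p,l}\leq C/l$ for a constant $C$. Along a further subsequence,
\begin{equation}\label{eq:chi}
\sum_{l\geq1}(\chi_{p,l}-\chi_l)^2\to0,\qquad \sum_{l\geq1}\chi_{p,l}\to\chi_0+\sum_{l\geq1}\chi_l,
\end{equation}
for some nonnegative summable $\chi_0,\chi_1,\ldots$. Define probabilities $f_\nu$, with $f_\nu=0$ for $\nu<0$, by
\[
f(s)=\sum_{\nu\geq0}f_\nu s^\nu=e^{\chi_0(s-1)}\prod_{l\geq1}\frac{1+\chi_ls}{1+\chi_l}.
\]
We have $\gamma_*/(1+\gamma_*)=q$ and $\sum_l|\gamma_l/(1+\gamma_l)-\rho_l|\leq K/b^2$. By \eqref{eq:chi}, it follows that
\begin{equation}\label{eq:target}
\E s^{1+Y_0+Y_\Sigma}\to s^{d+1}f(s),\qquad 0\leq s\leq1.
\end{equation}
Our goal is therefore to prove that $\PP(N=m)\to f_{m-d-1}$ for every $m$.

\subsection{The law of an extreme score}

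Write $x=(Du,\xi)$ with $u\in\R^d$, and put
\[
h=\frac{\|x\|^2-b^2}2,\qquad \omega=\frac u{\|u\|},\qquad z=\frac{\|Du\|^2}{b^2}=1+\frac{2h-\|\xi\|^2}{b^2}.
\]
Then $u=\omega\,(z/\sum_l\alpha_l\omega_l^2)^{1/2}$. Since $1/\rho_l=\theta+1/\gamma_l$, the law of $(u,\xi)$ has density proportional to $e^{-\theta h}$ with respect to $\Nor(0,I_d)\otimes\Nor(0,\Gamma)$. In polar coordinates for $u$, we find that $p$ times the law of $(h,\omega,\xi)$ equals
\begin{equation}\label{eq:density}
L_p\,e^{-\theta h}\,z^{-1}\psi(u)\,1\{z>0\}\;dh\,d\omega\,\Nor(0,\Gamma)(d\xi),\qquad \psi(u)=\|u\|^de^{-\|u\|^2/2}.
\end{equation}
Here $L_p$ is a constant and $d\omega$ is the uniform law on the unit sphere of $\R^d$.

For $\omega_1\neq0$, let $\bar u(\omega)=\omega\,(\sum_l\bar\alpha_l\omega_l^2)^{-1/2}$. Let $L^{-1}=\int\psi(\bar u)\,d\omega$, and let $\mu$ be the image of $L\psi(\bar u)\,d\omega$ under $\bar u$. The law $\mu$ is symmetric, it has all exponential moments, and $d$ independent draws from it are almost surely linearly independent. Put $M(v)=\int e^{-v\trans u}\mu(du)$.

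\begin{lemma}\label{lem:tail}
We have $L_p\to L$. Moreover, let $c=(D^{-1}v_p,c')$, where $v_p\to v$, $\|c'\|=O(1)$ and $(c')\trans\Gamma c'\to s$. If $t_p\to t$, then
\[
p\,\PP(h-c\trans x\geq t_p)\to e^{-t+s/2}M(v).
\]
\end{lemma}

\begin{proof}
On the event in question, $\|x\|\geq b-O(1)$. If also $z<1/2$, then $\|\xi\|^2\geq b^2/2-O(b)$. Fix $a\in(0,1)$ with $(1+3a)\lim\rho_{d+1}<1$. On this part of the event,
\[
(1-a)\|Du\|^2+(1+3a)\|\xi\|^2\geq(1+a)b^2-O(b).
\]
The exponential of half the left side has bounded expectation. So this part has probability $o(1/p)$.

On the part where $z\geq1/2$, use \eqref{eq:density} and substitute $h=\eta+\xi\trans c'$. The factor $e^{-\theta\xi\trans c'}$ changes the law of $\xi$ to $\Nor(-\theta\Gamma c',\Gamma)$ and contributes $\exp\{\theta^2(c')\trans\Gamma c'/2\}\to e^{s/2}$. Apart from $L_p$, the remaining integrand is
\[
e^{-\theta\eta}z^{-1}\psi(u)\,1\{z\geq1/2,\ \eta\geq t_p+v_p\trans u\}.
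\]
For $\theta\geq1/2$, it is at most $2e^{-|\eta|/2}\exp(2|t_p|+2\|v_p\|\|u\|)\psi(u)\leq Ce^{-|\eta|/2}$. Under the shifted law $\|\xi\|$ is bounded in probability. So for almost every $(\eta,\omega)$, we have $z\to1$ and $u\to\bar u(\omega)$ in probability. By dominated convergence,
\[
p\,\PP(h-c\trans x\geq t_p)=L_p\{L^{-1}e^{-t+s/2}M(v)+o(1)\}+o(1).
\]
The left side equals one when $c=0$ and $t_p=0$. Hence $L_p\to L$, and the lemma follows.
\end{proof}

\subsection{The fit on $m$ extreme taxa}

Fix $m$, and write $h_j$, $u_{p,j}$, $\omega_j$ and $\xi_j$ for the above coordinates of $x_j$, $j\leq m$. Define $g_j=H_jx_j/(x_j\trans\Sigma x_j)^{1/2}$ and the $m\times m$ matrices
\[
(W_p)_{ij}=\xi_i\trans\xi_j+\gamma_*g_i\trans g_j,\qquad (Q_p)_{ij}=\xi_i\trans\Gamma\xi_j+\gamma_*^2g_i\trans g_j.
\]

For $u_1,\ldots,u_m\in\R^d$, let $B$ be the matrix with rows $(1,u_j\trans)$. Given $h\in\R^m$ and a positive semidefinite $W$, we call $(h,u,W)$ \textit{regular} if $B$ has rank $d+1$, $W$ is positive definite on $\ker B\trans$, and the then unique solution $(t,v,w)$ of
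\begin{equation}\label{eq:system}
h_j=t+v\trans u_j+(Ww)_j\quad(j\leq m),\qquad \sum_jw_j=1,\qquad\sum_jw_ju_j=0
\end{equation}
has all $w_j>0$.

Consider \eqref{eq:cgl} restricted to taxa $1,\ldots,m$. Write its residual as $r=\kappa(1,-\delta\trans)\trans$, so that the scores are $\kappa X_j$ with $X_j=x_j-H_j\trans\delta$. From now on, $c$ and $R$ refer to the smallest ball enclosing $X_1,\ldots,X_m$. Let $\Pi$ be the probability that the rescaled score of a new independent taxon is not in the interior of this ball. We call the restricted problem \textit{good} if it has a unique solution $\beta$ and
\begin{equation}\label{eq:good}
\min_{j\leq m}\frac{\|\beta_j\|}A\geq\frac1b,\quad |\kappa-1+Ab|\leq b^{-1/2},\quad \|\delta\|^2\leq\frac qb,\quad \|c\|^2\leq b,\quad |R-b|\leq1.
\end{equation}

\begin{lemma}\label{lem:local}
Consider a deterministic sequence of designs for which $h_1,\ldots,h_m$ are fixed, $u_{p,j}\to u_j$, $W_p\to W$, $Q_p\to Q$, and $\|\xi_j\|+\sqrt q\,\|H_j\|=O(1)$. If $(h,u,W)$ is regular, then the restricted problem is good for large $p$, and
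\[
p\Pi\to\Lambda:=e^{-t}M(v)\exp(w\trans Qw/2).
\]
\end{lemma}

\begin{proof}
\textit{Preliminary bounds.} For any solution, $\kappa=1-\sum_jx_j\trans\beta_j\geq1-q_0-o(1)$ and $\kappa\delta=\sum_jH_j\beta_j$. Hence $\|\delta\|=O(\sqrt q/b)$, $X_j=x_j+O(1/b)$ and $\|X_j\|^2=b^2+O(1)$.

By regularity, the origin is interior to the convex hull of the $u_j$. For large $p$ there is thus a probability vector $w^0$ with $\sum_jw_j^0u_{p,j}=0$, and then $\sum_jw_j^0X_j=O(1)$. Therefore
\[
b^2+O(1)\geq R^2\geq\sum_jw_j^0\|X_j-c\|^2\geq b^2-O(1)-O(\|c\|)+\|c\|^2.
\]
It follows that $c=O(1)$ and $R^2=b^2+O(1)$. Write
\[
c=(D^{-1}v_p,c'),\qquad R^2=b^2+2t_p+\|c\|^2,
\]
so that $t_p=O(1)$.

\textit{Convergence of the weights.} By Proposition \ref{prop:ball}, $\beta_j=Aw_{p,j}e_j$, where $w_p$ is balancing and $e_j=(X_j-c)/R=x_j/b+O(1/b)$. Thus $\kappa=1-Ab+O(1/b)$. Since $x_j\trans\Sigma x_j\sim b^2$, we also have $\sqrt q\,g_j=O(1)$ and
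\begin{equation}\label{eq:delta}
\sqrt q\,H_je_j=\sqrt q\,g_j+o(1),\qquad b\delta=\gamma_*\sum_jw_{p,j}g_j+o(\sqrt q).
\end{equation}
The two blocks of the equation $c=\sum_jw_{p,j}X_j$, together with $c=O(1)$ and $\|D^{-1}\|\to0$, give
\begin{equation}\label{eq:center}
\sum_jw_{p,j}u_{p,j}\to0,\qquad c'=\sum_jw_{p,j}\xi_j+o(1).
\end{equation}
Using \eqref{eq:delta} and \eqref{eq:center}, we get
\begin{align*}
\tfrac12(\|X_j-c\|^2-R^2)&=h_j-t_p-c\trans x_j-\delta\trans H_jx_j+o(1)\\
&=h_j-t_p-v_p\trans u_{p,j}-(W_pw_p)_j+o(1).
\end{align*}
The left side is nonpositive, and it vanishes when $w_{p,j}>0$. In particular, $v_p\trans u_{p,j}\geq-O(1)$ for every $j$. As the origin is interior to the convex hull of the $u_j$, the sequence $v_p$ is bounded.

Every limit point of $(t_p,v_p,w_p)$ now satisfies the optimality conditions for maximizing $h\trans\widetilde w-\widetilde w\trans W\widetilde w/2$ over probability vectors $\widetilde w$ with $\sum_j\widetilde w_ju_j=0$. This function is strictly concave on the feasible set, and by \eqref{eq:system} its maximizer is $w$. Since $w>0$ and $B$ has full column rank, the multipliers are unique too. Hence $(t_p,v_p,w_p)\to(t,v,w)$, and \eqref{eq:good} holds for large $p$.

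\textit{Uniqueness.} Two distinct solutions have the same residual, hence the same $X_j$, $c$ and $e_j$. The normalized difference of their weights is a unit vector $a_p$ with
\[
\sum_ja_{p,j}=0,\qquad\sum_ja_{p,j}X_j=0,\qquad\sum_ja_{p,j}H_je_j=0.
\]
If this occurred for infinitely many $p$, then by \eqref{eq:delta} a limit point $a$ would satisfy $B\trans a=0$ and $a\trans Wa=0$. This contradicts regularity.

\textit{A new taxon.} Its rescaled score is distributed as $\varsigma x$, where $\varsigma^2=1+\|\delta\|^2\to1$. The event $\|\varsigma x-c\|\geq R$ can be written as
\[
\tfrac12(\|x\|^2-b^2)-\varsigma^{-1}c\trans x\geq\varsigma^{-2}(t_p-b^2\|\delta\|^2/2).
\]
By \eqref{eq:delta} and \eqref{eq:center}, $b^2\|\delta\|^2+(c')\trans\Gamma c'\to w\trans Qw$. Applying Lemma \ref{lem:tail} along subsequences on which both summands converge gives $p\Pi\to\Lambda$.
\end{proof}

\subsection{Evaluation of the limit}

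Let $\zeta_1,\zeta_2,\ldots$ be independent $\Nor(0,I_m)$ vectors, and set
\[
W=\chi_0I_m+\sum_{l\geq1}\chi_l\zeta_l\zeta_l\trans,\qquad Q=\sum_{l\geq1}\chi_l^2\zeta_l\zeta_l\trans.
\]
For a continuous function $\phi:[0,\infty)\to[0,1]$, define
\[
P_m(\phi)=\frac1{m!}\int\E\big[1\{(h,u,W)\text{ is regular}\}\,e^{-\Lambda}\phi(\Lambda)\big]\prod_{j=1}^me^{-h_j}\,dh_j\,\mu(du_j).
\]

\begin{lemma}\label{lem:exact}
We have $P_m(\phi)=f_{m-d-1}\int\phi\,dF_m$.
\end{lemma}

\begin{proof}
Both sides vanish for $m\leq d$, so let $\nu=m-d-1\geq0$. We show that $P_m(\phi)$ factors into a part depending on the $\chi_l$ and a part depending on $\mu$, and then identify the second part.

\textit{Step 1: change of variables.} Fix $u$ such that $B$ has rank $d+1$. Let the columns of the $m\times\nu$ matrix $V$ be an orthonormal basis of $\ker B\trans$. Let $\mathcal W(u)$ be the set of positive probability vectors with $\sum_jw_ju_j=0$, equipped with $\nu$-dimensional Lebesgue measure (counting measure if $\nu=0$).

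If $\det(V\trans WV)>0$, then \eqref{eq:system} maps $(t,v,w)\in\R^{d+1}\times\mathcal W(u)$ bijectively onto the set of regular $h$, with Jacobian
\[
|\det[B,\,WV]|=\det(B\trans B)^{1/2}\det(V\trans WV).
\]
Otherwise no $h$ is regular and this expression is zero. We have $\sum_jh_j=mt+\sum_jv\trans u_j+\one\trans Ww$. Substituting $\Lambda$ for $t$ gives
\[
e^{-mt}\,dt=M(v)^{-m}e^{-mw\trans Qw/2}\Lambda^{m-1}d\Lambda.
\]
By Tonelli's theorem,
\begin{equation}\label{eq:factor}
P_m(\phi)=\frac{\int\phi\,dF_m}{m}\int_{\R^d}dv\int\prod_{j=1}^m\frac{e^{-v\trans u_j}\mu(du_j)}{M(v)}\,\det(B\trans B)^{1/2}\int_{\mathcal W(u)}\mathcal J\,dw,
\end{equation}
where
\[
\mathcal J=\E\big[\det(V\trans WV)\exp(-\one\trans Ww-mw\trans Qw/2)\big].
\]

\textit{Step 2: $\mathcal J=\nu!f_\nu$.} We use a Gaussian shift, related to the one behind the stationarity of Brown--Resnick processes \citep{Kabluchko2009}. Decompose $\zeta_l=\zeta_l^\perp+\eta_l\one/\sqrt m$ with $\zeta_l^\perp\perp\one$, and put $s_l=\sqrt m\,w\trans\zeta_l^\perp$. Since $V\trans\one=0$, the determinant depends only on the $\zeta_l^\perp$. Since $\one\trans w=1$, the exponential equals
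\[
e^{-\chi_0}\prod_{l\geq1}\exp\Big\{-\chi_l\eta_l(\eta_l+s_l)-\frac{\chi_l^2(\eta_l+s_l)^2}2\Big\}
=e^{-\chi_0}\prod_{l\geq1}\frac{\varphi\{(1+\chi_l)\eta_l+\chi_ls_l\}}{\varphi(\eta_l)},
\]
where $\varphi$ is the standard normal density.

Given the $\zeta_l^\perp$, the $l$th factor is $(1+\chi_l)^{-1}$ times the likelihood ratio of $\Nor\{-\chi_ls_l/(1+\chi_l),(1+\chi_l)^{-2}\}$ to $\Nor(0,1)$. By the theorem of \citet{Kakutani1948}, a product of nondegenerate normal laws is equivalent to the standard normal product law when the means and the deviations of the variances from one are square summable. This holds here almost surely, so the product of the likelihood ratios has conditional mean one. Therefore
\[
\mathcal J=e^{-\chi_0}\prod_{l\geq1}(1+\chi_l)^{-1}\;\E\det(V\trans WV).
\]
The vectors $V\trans\zeta_l$ are independent $\Nor(0,I_\nu)$, and the Gram determinant of $i\leq\nu$ of them has mean $\nu!/(\nu-i)!$. By the Cauchy--Binet formula,
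\[
\E\det(V\trans WV)=\nu!\sum_{i=0}^\nu\frac{\chi_0^{\nu-i}}{(\nu-i)!}\sum_{1\leq l_1<\cdots<l_i}\chi_{l_1}\cdots\chi_{l_i}.
\]
Hence $\mathcal J=\nu!f_\nu$, and \eqref{eq:factor} becomes
\begin{equation}\label{eq:Inu}
P_m(\phi)=C_\nu f_\nu\int\phi\,dF_m,
\end{equation}
where $C_\nu\in[0,\infty]$ depends only on $\nu$ and $\mu$.

\textit{Step 3: $C_\nu=1$.} Steps 1 and 2 are valid for all nonnegative summable $\chi_l$. We may therefore compute $C_\nu$ by taking $\chi_0>0$ and $\chi_l=0$ for $l\geq1$, so that $W=\chi_0I_m$ and $Q=0$.

Let $\{(h_j,u_j)\}$ be a Poisson process with intensity $e^{-h}dh\,\mu(du)$, and define
\[
\Psi(t,v)=t+\frac1{2\chi_0}\sum_j(h_j-t-v\trans u_j)_+^2.
\]
As $\mu$ has all exponential moments, almost surely only finitely many terms are nonzero on each compact set. So $\Psi$ is convex and differentiable. Almost surely, the origin is interior to the convex hull of finitely many of the $u_j$. Thus $\Psi\geq t+(a\|v\|-t-C)_+^2/(2\chi_0)$ for some $a>0$ and $C<\infty$, and $\Psi$ attains its minimum.

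The weights $w_j=(h_j-t-v\trans u_j)_+/\chi_0$ are the same at all minimizers. Indeed, each convex term must be affine along a segment of minimizers, and the squared positive part of an affine function is affine only if it is constant. Stationarity means that $\sum_jw_j=1$ and $\sum_jw_ju_j=0$. The $u_j$ with $w_j>0$ are thus linearly dependent, so there are more than $d$ of them and they span $\R^d$. Their affine hull contains the origin, so their matrix $B$ has rank $d+1$.

The points with positive weight therefore form a regular set, and no other point lies above the hyperplane $h=t+v\trans u$. Conversely, any set with these two properties gives a stationary point of $\Psi$. Hence almost surely there is exactly one such set.

The region above the hyperplane has intensity measure $e^{-t}M(v)=\Lambda$, so it is empty with probability $e^{-\Lambda}$. The multivariate Mecke equation \citep[Theorem 4.4]{Last2017} expresses the expected sum over $m$-tuples of distinct points as an integral against the $m$-fold intensity, with the other points forming an independent copy of the process. The expected number of such sets of size $m$ is therefore $P_m(1)$. By \eqref{eq:Inu},
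\[
1=\sum_mP_m(1)=e^{-\chi_0}\sum_{\nu\geq0}C_\nu\frac{\chi_0^\nu}{\nu!}\qquad\text{for every }\chi_0>0.
\]
Comparing coefficients gives $C_\nu=1$ for all $\nu$.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem \ref{th:main} and Corollary \ref{cor:pivot}]
For a set $J$ of taxa, let $E_J$ be the event that the problem restricted to $J$ is good and that the rescaled scores of all other taxa lie in the interior of its ball. By Proposition \ref{prop:ball}, for large $p$ the restricted solution then solves the full problem. Any other solution has the same residual, is therefore supported in $J$, and so coincides with it. Thus the events $E_J$ are disjoint, and on $E_J$ we have $N=|J|$ and $\widehat\Lambda=p\Pi$. With $E^{(m)}=\bigcup_{|J|=m}E_J$,
\begin{equation}\label{eq:count}
\E\big[1_{E^{(m)}}\phi(\widehat\Lambda)\big]=\binom pm\E\big[1\{\text{good}\}(1-\Pi)^{p-m}\phi(p\Pi)\big].
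\end{equation}

Insert \eqref{eq:density} for each of $x_1,\ldots,x_m$, and fix $(h_j,\omega_j)_{j\leq m}$ outside a null set. In the remaining expectation, the $\xi_j$ are independent $\Nor(0,\Gamma)$ and the $g_j$ are independent $\Nor(0,I_{n-1})$, independent of the $\xi_j$. (Where $z\leq0$ the density vanishes, and we give $u_{p,j}$ an arbitrary nonzero value.) We can therefore realize all these variables on one probability space, with
\[
W_p=\sum_l\chi_{p,l}\zeta_l\zeta_l\trans,\qquad Q_p=\sum_l\chi_{p,l}^2\zeta_l\zeta_l\trans.
\]
By \eqref{eq:chi}, $(W_p,Q_p)\to(W,Q)$ in probability. Also in probability, $u_{p,j}\to\bar u(\omega_j)$, and the density in \eqref{eq:density} tends to $Le^{-h_j}\psi\{\bar u(\omega_j)\}$. Finally, $\|\xi_j\|+\sqrt q\,\|H_j\|$ is bounded in probability, because $\tr\Gamma=O(1)$ and $q\,\E\|H_j\|^2\leq qn\tr\Sigma\leq K^2$.

Apply Lemma \ref{lem:local} along almost surely convergent subsequences, at those $p$ for which these norms are below a large constant. It shows that, on the event that the limit is regular, the bracket on the right of \eqref{eq:count} tends in probability to $e^{-\Lambda}\phi(\Lambda)$. Off this event the bracket is nonnegative. Since $\binom pm\sim p^m/m!$, Fatou's lemma and Lemma \ref{lem:exact} give
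\[
\liminf_{p\to\infty}\E\big[1_{E^{(m)}}\phi(\widehat\Lambda)\big]\geq f_{m-d-1}\int\phi\,dF_m.
\]

For $\phi=1$, the right sides sum to one over $m$, while the events $E^{(m)}$ are disjoint. Hence $\PP(E^{(m)})\to f_{m-d-1}$ for each $m$, and $\PP(\bigcup_JE_J)\to1$. With \eqref{eq:target}, this proves the assertions about $N$. It also shows that \eqref{eq:good} holds for the selected taxa with probability tending to one, which gives the stated approximation to $n\lambda=\kappa R$. Applying the lower bound to both $\phi$ and $1-\phi$ turns it into a limit, and Corollary \ref{cor:pivot} follows.

For $N^{\rm GL}$, the proof of Proposition \ref{prop:ball}(i) applies with $c=0$, $R=\max_j\|s_j\|$, and $w$ any probability vector on the maximizers. Remove the terms involving $\xi_j$ from $W_p$ and $Q_p$, remove $u_j$ and $v$ from \eqref{eq:system}, and take $B=\one$ and $M=1$. In Lemma \ref{lem:local}, the bound $R^2=b^2+O(1)$ is now immediate and \eqref{eq:center} is not needed. Uniqueness uses only $\sum_ja_{p,j}=0$ and $\sum_ja_{p,j}H_je_j=0$, and Lemma \ref{lem:tail} is used with $c=0$. The sequence $\chi_{p,l}$ consists of the $n-1$ copies of $\gamma_*$, and Lemma \ref{lem:exact} applies with $d=0$. The argument above then gives the law of $1+Y_0$.
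\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:first}]
By Proposition \ref{prop:ball}(ii), for each $(p,n,k,\Sigma)$ we can choose $q\leq\min\{1/2,\,1/(np)\}$ so small that $\PP(N\neq N_0)\leq1/p$. Then also $\PP(Y_0>0)\leq1/p$. The claim follows from the uniformity in Theorem \ref{th:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:weak}]
Take $\sigma_1=1$. The taxa outside $\mathcal S$ are independent of $y$, and the relation $Ab/q\to1$ persists when $b$ is defined from $p-|\mathcal S|$. The proof of Theorem \ref{th:main} thus applies to the fit on these taxa. Its size has the asserted law, and it satisfies \eqref{eq:good} with probability tending to one. It remains to show that the scores of the taxa in $\mathcal S$ are interior to its ball.

Given $y$, the vector $x_j=G_j\trans y/\|y\|$ is Gaussian with mean $\|y\|\Sigma\beta_j^*/\tau^2$ and covariance at most $\Sigma$. We have $\|y\|/\tau=\sqrt n+O_{\PP}(1)$ and $\|\Sigma\beta_j^*\|\leq\tau$. Hence $\|x_j\|\leq\sqrt{c_0\log p}+O_{\PP}(1)$. Moreover, $\|G_j\|=O_{\PP}(\sqrt n)$ and $nq\leq K$. By \eqref{eq:good},
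\[
\|X_j-c\|\leq\|x_j\|+\|G_j\|\|\delta\|+\|c\|\leq\big\{\sqrt{c_0/2}+o_{\PP}(1)\big\}\,b.
\]
This is less than $R$ for all $j\in\mathcal S$ with probability tending to one, which completes the proof.
\end{proof}

\end{document}
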